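# Exponential Lower Bounds for Annealed Multi-Prototype Support Vector Machines with Accurate Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-prototype SVM of Aiolli and Sperduti is trained by alternating two steps. Patterns are assigned to the prototypes of their class by a Gibbs law with decreasing temperature, and the convex problem defined by this assignment is optimized. One expects a more accurate solver and a slower cooling to help. We show that on large samples they can remove the benefit of having several prototypes.

Consider a fixed number of linear prototypes with a bias, a uniformly random initial assignment, and $n$ examples from any bounded distribution with a density. Let the parameter $C$ be at least a constant times $1/n$. If the convex problems are solved exactly, then with overwhelming probability none of the first $e^{\Omega(n)}$ iterates has a smaller expected hinge loss than the best classifier with one prototype per class. This holds for every cooling schedule and any number of classes.

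For two classes that are not linearly separable we prove more, under a weaker regularity assumption. With $q$ prototypes per class, a round leaves the single-prototype solution with probability at most $4q\,e^{-\Omega(n/q)}$. A solver that leaves at most a fraction $\rho$ of the optimality gap is also trapped, if the initial temperature is high and the cooling factor exceeds $\rho$. An example shows that neither the exponent $n/q$ nor the threshold $\rho$ can be improved.

**Keywords:** multi-prototype support vector machines, simulated annealing, latent assignments, lower bounds

## 1. Introduction

A winner-take-all classifier with one linear prototype per class has convex decision regions. The multi-prototype SVM (MProtSVM) of Aiolli and Sperduti (2005) removes this limitation by giving several prototypes to each class. Every training pattern must then be assigned to one prototype of its class, and the training problem is no longer convex.

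For a fixed assignment, the remaining *static* problem is convex. Aiolli and Sperduti alternate its optimization with a random reassignment, governed by a temperature that is gradually lowered. To save time, they interrupt the static solver as soon as the primal value has decreased. They report good accuracy, and primal values that generally improve with slower cooling.

This suggests two ways to improve their results: solve the static problems better, and cool more slowly. We establish limits on both. For two non-separable classes with a density, almost every assignment of a large sample has the same optimal model, in which all prototypes of a class are *exactly* equal. The reassignment is then uniform at every temperature, and annealing with an exact solver reduces to blind sampling. With more classes, enough of them collapse to prevent any gain in expected hinge loss.

### 1.1 Motivations and Related Work

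Classical simulated annealing converges under sufficiently slow cooling (Hajek, 1988). Lower bounds on its running time are known for specially built matching instances (Sasaki and Hajek, 1988) and for cliques in random graphs (Jerrum, 1992; Chen et al., 2023). Hardness results for local search in clustering also use constructed instances (Vattani, 2011; Manthey et al., 2024). Our main bound holds for every bounded distribution with a density.

The closest analysis of coinciding prototypes is that of deterministic annealing (Rose, 1998). There the prototypes coincide above a positive critical temperature and split below it. A stochastic scheme of the type studied here was proposed for clustering by Celeux and Govaert (1992). For MProtSVM with an exact solver, we find that the collapse persists at all positive temperatures.

MProtSVM is an instance of the latent SVM (Yu and Joachims, 2009), whose sensitivity to initialization is well documented (Parizi et al., 2019). We know of no earlier lower bound for its annealed training. The underlying mechanism, a non-smooth convex term that absorbs small perturbations, is familiar from the degenerate SVM solutions of Rifkin et al. (1999) and from convex clustering (Hocking et al., 2011). Here that term is the maximum over the competing prototypes.

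Section 2 fixes the notation. Section 3 gives a condition on the training set under which almost all assignments collapse. Section 4 verifies it for random samples and proves the main result, Theorem 6. Section 5 treats approximate solvers, and Section 6 gives the matching example and discusses what is not covered.

## 2. Preliminaries

The training set consists of pairs $(\mathbf x_i,c_i)$, $i\le n$, with $\mathbf x_i\in\mathbb R^d$, $\|\mathbf x_i\|\le R$ and $c_i\in\mathcal Y=\{1,\dots,m\}$. The first coordinate of every pattern is 1, which corresponds to the kernel used in the experiments of Aiolli and Sperduti. We write $\mathbf e=(1,0,\dots,0)$.

Class $c$ has $q_c\le q$ prototypes $M_{c,1},\dots,M_{c,q_c}$. An assignment $\pi$ selects $\pi_i\in\{1,\dots,q_{c_i}\}$ for each pattern. The slacks and the primal value are

$$\xi_i^r(M)=\Big[1+\max_{c\ne c_i,\;s}\langle M_{c,s},\mathbf x_i\rangle-\langle M_{c_i,r},\mathbf x_i\rangle\Big]_+,\qquad E(M,\pi)=\tfrac12\|M\|^2+C\sum_i\xi_i^{\pi_i}(M).$$

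By strong convexity, $E(\cdot,\pi)$ has a unique minimizer $M(\pi)$, with value $P(\pi)$. The *hinge loss* of an example is its smallest slack. A tie between the correct class and another class counts as an error.

**Annealing.** Given $M^{(t)}$ and a temperature $T_t>0$, the components of $\pi^{(t+1)}$ are drawn independently with

$$\Pr\big(\pi_i^{(t+1)}=r\big)\propto\exp\big(-C\xi_i^r(M^{(t)})/T_t\big).\tag{1}$$

This is Eq. (17) of Aiolli and Sperduti (2005). A solver for the static problem then returns $M^{(t+1)}$. In *exact annealing*, $M^{(0)}=0$, so the first assignment is uniform, and $M^{(t)}=M(\pi^{(t)})$ for $t\ge1$. Temperatures may depend on the data and on the past of the run.

**Distributions.** Random examples $(\mathbf x,y)$ are drawn i.i.d. from a distribution $\mathcal D$ in which every class has positive probability. A class is *diffuse* if it gives probability zero to $\{\langle\mathbf v,\mathbf x\rangle=0\}$ for every $\mathbf v\ne\mathbf0$. A density for the last $d-1$ coordinates is sufficient. *With overwhelming probability* (w.o.p.) means with probability at least $1-Ae^{-an}$, where $A,a>0$ depend on neither $n$ nor $C$.

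Besides Hoeffding's inequality, we use two known results.

* On a family of events of finite VC dimension, for fixed $\epsilon>0$, w.o.p. all frequencies are within $\epsilon$ of their probabilities (Vapnik and Chervonenkis, 1971).
* For independent centered Euclidean vectors with $\|X_i\|\le b$ and $\sum_i\mathbb E\|X_i\|^2\le v$, Theorem 3.4 of Pinelis (1994) gives

$$\Pr\Big(\big\|\textstyle\sum_iX_i\big\|\ge s\Big)\le2\exp\Big(-\dfrac{s^2}{2v+2bs/3}\Big).\tag{2}$$

## 3. Static Problems with Random Assignments

Let $J$ be a nonempty set of classes. A model is *$J$-collapsed* if $M_{c,1}=\dots=M_{c,q_c}$ for every $c\in J$. Fix the assignments of the patterns with label outside $J$. The *reduced problem* is to minimize $E$ over $J$-collapsed models. Its solution $M^\circ$ and its value $E^\circ$ do not depend on the remaining assignments.

We list the prototypes of a $J$-collapsed model as $W_\omega$, with one index $\omega=c$ for each $c\in J$ and one index for each other prototype. Let $\omega(i)$ be the index to which pattern $i$ is assigned. For $\omega$ in a class other than $c_i$, put

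$$\tau_{i\omega}=1+\langle W_\omega-W_{\omega(i)},\mathbf x_i\rangle,$$

so that the slack is $\xi_i=\max(0,\max_\omega\tau_{i\omega})$.

The optimality conditions provide multipliers $\alpha_i^\omega\ge0$, with $\alpha_i=\sum_\omega\alpha_i^\omega\le C$, such that

$$L=\tfrac12\|M\|^2+\sum_{i,\omega}\alpha_i^\omega\tau_{i\omega}$$

has minimum $E^\circ$ over $J$-collapsed models, attained at $M^\circ$. Moreover, at $M^\circ$,

$$\xi_i>0\Rightarrow\alpha_i=C,\qquad\alpha_i^\omega>0\Rightarrow\tau_{i\omega}=\xi_i.\tag{3}$$

Fix such multipliers, and define the *width* of the reduced problem as

$$\kappa=\frac1{CRn}\,\min_{c\in J}\,\min_{\|\mathbf v\|=1}\ \sum_{i:c_i\ne c}\alpha_i^c\,|\langle\mathbf v,\mathbf x_i\rangle|\ \in[0,1].$$

Now take an arbitrary model and write $M=\bar M+Z$, where $\bar M$ replaces the prototypes of each class in $J$ by their average. Then $\sum_rZ_{c,r}=\mathbf0$ and $\|M\|^2\ge\|\bar M\|^2$. For $c\in J$, define

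$$\mathbf u_{c,r}=\sum_{i:c_i=c}\alpha_i\Big(\mathbf 1[\pi_i=r]-\frac1{q_c}\Big)\mathbf x_i.$$

Each term $C\xi_i^{\pi_i}(M)$ is at least the combination of its margin violations with weights $\alpha_i^\omega$, where for $\omega=c\in J$ we use the highest scoring prototype of class $c$. Summing over $i$ gives

$$E(M,\pi)\ge L(\bar M)+\sum_{c\in J}\Big(\sum_{i:c_i\ne c}\alpha_i^c\max_r\langle Z_{c,r},\mathbf x_i\rangle-\sum_r\langle Z_{c,r},\mathbf u_{c,r}\rangle\Big).$$

If $q_c$ numbers sum to zero, their maximum is at least $1/(2q_c)$ times the sum of their absolute values. Since $L(\bar M)\ge E^\circ$, we obtain

$$E(M,\pi)\ge E^\circ+\sum_{c\in J}\sum_r\Big(\frac{\kappa CRn}{2q_c}\|Z_{c,r}\|-\langle Z_{c,r},\mathbf u_{c,r}\rangle\Big).\tag{4}$$

Thus the cost of separating the prototypes has order $n$, while the gain from a random assignment has order $\sqrt n$. This leads to the following theorem, which holds for any training set.

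**Theorem 1** *Assign the patterns with label in $J$ uniformly and independently. With probability at least $1-2mq\,e^{-\kappa^2n/(35q)}$, we have $M(\pi)=M^\circ$, and this remains true after any reassignment of at most $\kappa n/(4q)$ of these patterns.*

**Proof.** The multipliers do not depend on the random assignments. Hence Eq. (2) applies to $\mathbf u_{c,r}$ with $b=CR$, $v=C^2R^2n/q_c$ and $s=\kappa CRn/(4q_c)$. Since $\kappa\le1$, we have $2v+2bs/3\le13v/6$, so the exponent is at least $\kappa^2n/(35q)$. By a union bound, $\|\mathbf u_{c,r}\|\le\kappa CRn/(4q_c)$ for all $c,r$ with the stated probability.

One reassignment moves each $\mathbf u_{c,r}$ by at most $CR$. After the permitted changes we still have $\|\mathbf u_{c,r}\|\le\kappa CRn/(2q_c)$. Eq. (4) then gives $E(M,\pi)\ge E^\circ$ for every $M$, so $M^\circ$ is the minimizer. □

## 4. Annealing with an Exact Solver

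Suppose that the width is at least $\kappa_0$ for every assignment of the patterns outside $J$. If $M^{(t)}$ is $J$-collapsed, Eq. (1) assigns the patterns with label in $J$ uniformly, and independently of the others, whatever the temperature. Condition on the other assignments and apply Theorem 1 in each round. For exact annealing this gives

$$\Pr\big(\text{some }M^{(t)},\ t\le t_{\max},\text{ is not }J\text{-collapsed}\big)\le2mq\,t_{\max}\,e^{-\kappa_0^2n/(35q)}.\tag{5}$$

It remains to bound the width. We use the following property of slabs.

**(S)** *For every $\gamma>0$ there is $h>0$ such that, w.o.p., every slab $\{|\langle\mathbf v,\mathbf x\rangle|\le h\}$ with $\|\mathbf v\|=1$ contains at most $\gamma n$ training patterns from diffuse classes.*

Indeed, for small $h$ the diffuse classes give every such slab mass at most $\gamma/2$. Otherwise a convergent sequence of normals would produce a hyperplane of positive mass. Uniform convergence then gives (S).

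For $c\in J$, let $S_c^+=\sum_{i:c_i=c}\alpha_i$ and $S_c^-=\sum_{i:c_i\ne c}\alpha_i^c$. Stationarity of $L$ in the first coordinate of $W_c$ gives $q_c\langle W_c,\mathbf e\rangle=S_c^+-S_c^-$ at $M^\circ$. Comparison with the zero model gives $q_c\|W_c\|^2/2\le E^\circ\le Cn$. Therefore

$$|S_c^+-S_c^-|\le\sqrt{2qCn}.\tag{6}$$

**Lemma 2** *Fix $\delta>0$, and suppose that for each $c\in J$ all classes other than $c$ are diffuse. There is $\kappa_0>0$, depending only on $\mathcal D$ and $\delta$, such that w.o.p. the following holds. Every reduced problem with $Cn\ge8q/\delta^2$, and with $S_c^++S_c^-\ge\delta Cn$ for all $c\in J$, has width at least $\kappa_0$.*

**Proof.** The right side of Eq. (6) is at most $\delta Cn/2$, so $S_c^-\ge\delta Cn/4$. Apply (S) with $\gamma=\delta/8$. The patterns in any one slab contribute at most $\delta Cn/8$ to $S_c^-$. Hence $\kappa\ge h\delta/(8R)$. □

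### 4.1 Two Classes

**Theorem 3** *Let $m=2$, and let $J\neq\emptyset$ be the set of classes with more than one prototype. Suppose that the class opposite to each $c\in J$ is diffuse, and that every single-prototype classifier has error at least $\eta>0$. There is $\kappa_0>0$, depending only on $\mathcal D$ and $\eta$, such that w.o.p. the sample has the following properties for every $C\ge32q/(\eta^2n)$.*

1. *The width is at least $\kappa_0$, and $E^\circ\ge\eta Cn/2$.*
2. *For every schedule, exact annealing has $M^{(1)}=\dots=M^{(t_{\max})}=M^\circ$, except with probability at most $4q\,t_{\max}e^{-\kappa_0^2n/(35q)}$.*

**Proof.** W.o.p. every single-prototype classifier errs on at least $\eta n/2$ training patterns. At $M^\circ$, each such pattern has slack at least 1, and so $\alpha_i=C$. With two classes, $S_c^++S_c^-=\sum_i\alpha_i\ge\eta Cn/2$. Apply Lemma 2 with $\delta=\eta/2$, and then Eq. (5). □

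When $q_1=q_2=q$, the model $M^\circ$ consists of $q$ copies of the single-prototype SVM of Crammer and Singer (2001) with parameter $C/q$.

**The exclusive-or problem.** Take the uniform distribution on four discs of radius $1/4$, centered at $(\pm1,0)$ for class 1 and at $(0,\pm1)$ for class 2. The prototypes $(0,\pm2,0)$ and $(0,0,\pm2)$ have zero error and primal value 8. A linear classifier errs on at least one point of every translate of the four centers, so $\eta=1/4$. Exact annealing with $q=2$ therefore keeps a test error of at least 25%, and a primal value of at least $Cn/8$, for $e^{\Omega(n)}$ rounds.

### 4.2 Any Number of Classes

With more classes, a well separated class may have few support vectors, and its prototypes may split. We need a set of classes that stays collapsed whatever the others do, and that accounts for the whole single-prototype risk.

For $W=(W_c)_{c\in J}$, define

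$$H_J(W)=\mathbb E\,\mathbf 1[y\in J]\Big[1+\max_{c\in J\setminus\{y\}}\langle W_c-W_y,\mathbf x\rangle\Big]_+,\qquad V(J)=\inf_WH_J(W),$$

with $H_J=0$ when $|J|=1$. Let $\hat H_J$ be the empirical version. The function $V(J)$ is monotone in $J$, and $V=V(\mathcal Y)$ is the best expected hinge loss with one prototype per class. In this subsection all classes are diffuse and the numbers $q_c$ are fixed.

**Lemma 4** *For every $\epsilon>0$, w.o.p. $\inf_W\hat H_J(W)\ge V(J)-\epsilon$. If $V(J)>0$, there is $\eta>0$ such that, for every $W$, with probability at least $\eta$ an example has $y\in J$ and is misclassified by $W$.*

**Proof.** We use induction on $|J|$, the case $|J|=1$ being trivial. A common shift of the prototypes changes nothing, so assume $\sum_cW_c=\mathbf0$. The function

$$\Phi(W)=\mathbb E\,\mathbf 1[y\in J]\max_{c\in J}\langle W_c-W_y,\mathbf x\rangle$$

is continuous and positively homogeneous, and $0\le\Phi\le H_J$.

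*(Case 1)* Suppose $\Phi(U)=0$ for some $U\ne0$. Partition $J$ into blocks $J_1,\dots,J_l$ according to the value of $U_c$. There are at least two blocks. For $y$ and $c$ in different blocks, diffuseness gives $\langle U_y-U_c,\mathbf x\rangle>0$ almost surely. By dominated convergence, $H_J(W+tU)\to\sum_jH_{J_j}(W)$ as $t\to\infty$, and so $V(J)\le\sum_jV(J_j)$. Also $\hat H_J\ge\sum_j\hat H_{J_j}$, and an error within a block is an error within $J$. Both claims follow by induction.

*(Case 2)* Otherwise $\Phi(W)\ge\phi\|W\|$ for some $\phi>0$. By a finite net and Hoeffding's inequality, w.o.p. $|\hat H_J-H_J|\le\min(\epsilon,1)$ on the ball of radius $3/\phi$. On its boundary $\hat H_J\ge2$, while $\hat H_J(0)\le1$. By convexity the infimum of $\hat H_J$ is attained in the ball, which proves the first claim.

The integrand of $\Phi$ is at most $2R\|W\|$ and vanishes on correctly classified examples. So the error is at least $\phi/(2R)$ for $W\ne0$. For $W=0$, every example with $y\in J$ is an error. □

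Suppose $V>0$, and choose $J$ *minimal* among the sets with $V(J)=V$. The next lemma shows that a class of $J$ with small multipliers would contradict minimality.

**Lemma 5** *For this $J$ there are $\delta,K>0$ such that, w.o.p., $S_c^++S_c^-\ge\delta Cn$ holds for all $c\in J$, all $C\ge K/n$, and all assignments of the patterns outside $J$.*

**Proof.** We first fix the constants. By minimality, there is $g>0$ such that each $c\in J$ admits a model $W'$ with $H_{J\setminus\{c\}}(W')\le V-3g$. Extend it by $W'_c=\mathbf0$. Let $D\ge1$ bound all the quantities $1+\langle W'_{c'}-W'_{c''},\mathbf x\rangle$ for these finitely many models.

Let $p$ be the smallest class probability and put $\delta=\min\{g/(2D),p/4\}$. Take $h$ from (S) with $\gamma=\delta/(3mq)$, and put

$$\sigma=h/R,\qquad s=\min\{1/2,\ \sigma/(2D)\},\qquad\epsilon=sg/3.$$

W.o.p. the sample satisfies (S) and the bound of Lemma 4, every class has at least $2\delta n$ patterns, and $\hat H_{J\setminus\{c\}}(W')\le V-2g$ for each of the models $W'$. Also w.o.p., one fixed single-prototype model has $\hat H_{\mathcal Y}\le V+\epsilon/2$. Repeating its prototypes gives a feasible point of every reduced problem. So, for a large enough $K\ge8q/\delta^2$, the slacks at $M^\circ$ satisfy

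$$\sum_i\xi_i\le E^\circ/C\le(V+\epsilon)n.\tag{7}$$

Let $W_\omega$ be the prototypes of $M^\circ$, and suppose that $S_c^++S_c^-<\delta Cn$ for some $c\in J$.

*Step 1. The following vectors have norm at least $1/R$:*

$$W_c-W_\omega\quad(\omega\ne c),\qquad W_c-W_{c'}\pm\mathbf e\quad(c'\in J\setminus\{c\}).\tag{8}$$

Since $S_c^+<\delta Cn$, some pattern of class $c$ has zero slack. On it, $\langle W_c-W_\omega,\mathbf x\rangle\ge1$ for all $\omega\ne c$. This settles the first family and the sign $+$.

For the sign $-$, it suffices to find a pattern with $\langle W_c-W_{c'},\mathbf x\rangle\le0$. Suppose there is none. Then all patterns of class $c'$ have positive slack, so $S_{c'}^+\ge2\delta Cn$. By Eq. (3), only patterns of class $c$ can have $\alpha_i^{c'}>0$, so $S_{c'}^-\le S_c^+<\delta Cn$. This contradicts Eq. (6).

*Step 2. Few patterns have a nearly tight constraint involving $c$.* Call a pattern with $c_i\in J$ *active* if $\tau_{ic'}>\xi_i-\sigma$ for some $c'\in J\setminus\{c_i\}$ with $c\in\{c_i,c'\}$.

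An active pattern of class $c$ with $\xi_i>0$ contributes $C$ to $S_c^+$. An active pattern of another class contributes $C$ to $S_c^-$ if $\tau_{ic}$ strictly exceeds both 0 and all other $\tau_{i\omega}$. There are fewer than $\delta n$ patterns of these two kinds.

For any other active pattern, the term $\tau_{ic'}$ is within $\sigma$ of 0, or else $c'=c$ and it is within $\sigma$ of another $\tau_{i\omega}$. In both cases $|\langle\mathbf v,\mathbf x_i\rangle|<\sigma$ for one of the at most $3mq$ vectors in Eq. (8). By Step 1 and (S), there are at most $\delta n$ such patterns. In total, at most $2\delta n$ patterns are active.

*Step 3. Moving towards $W'$ decreases the loss too much.* On the classes of $J$, put $W''=(1-s)W+sW'$. Let $\ell_i'$ be the loss of pattern $i$ in $\hat H_{J\setminus\{c\}}(W')$, and consider the margin violations of this pattern at $W''$.

* Those not involving class $c$ are at most $(1-s)\xi_i+s\ell_i'$.
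* Those involving $c$ are at most $(1-s)\xi_i+sD$.
* If the pattern is not active, the latter are at most $(1-s)(\xi_i-\sigma)+sD\le(1-s)\xi_i$.

With Eq. (7) we obtain

$$\hat H_J(W'')\le(1-s)(V+\epsilon)+s(V-2g)+2\delta sD\le V+\epsilon-sg=V-2\epsilon.$$

This contradicts Lemma 4. □

We can now prove the main result.

**Theorem 6** *Let all classes of the bounded distribution $\mathcal D$ be diffuse, and fix the numbers of prototypes. There are $K,a>0$ such that, for every $C\ge K/n$ and every schedule of positive temperatures, w.o.p. each of the first $e^{an}$ iterates of exact annealing has expected hinge loss at least $V$. If $V>0$, their test errors are also bounded below by a positive constant depending only on $\mathcal D$.*

**Proof.** For $V=0$ there is nothing to prove. Otherwise take $J$ as above. By Lemmas 5 and 2, w.o.p. all reduced problems have width at least some $\kappa_0>0$. Apply Eq. (5) with $t_{\max}=\lfloor e^{an}\rfloor$ and $a=\kappa_0^2/(70q)$. W.o.p. all these iterates are $J$-collapsed.

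A $J$-collapsed model has expected hinge loss at least $H_J(W)\ge V(J)=V$. Lemma 4 bounds its error from below. □

## 5. Annealing with Approximate Solvers

We next show that the collapse does not require exact ties. In this section, $J$ contains every class with more than one prototype, so there is a single reduced problem. We assume that its width is at least $\kappa_0>0$. Theorem 3 supplies this assumption for two classes.

Put $\Delta(M)=\max_{c,r}\|Z_{c,r}\|$. The slacks of any one pattern differ by at most $2R\Delta(M)$. Let $G(M)$ be the average of $E(M,\pi)-E^\circ$ over uniform $\pi$. The vectors $\mathbf u_{c,r}$ have mean zero, so averaging Eq. (4) gives

$$G(M)\ge\mu Cn\,\Delta(M),\qquad\mu=\kappa_0R/(2q).\tag{9}$$

**Lemma 7** *For every $\zeta\in(0,1)$ there is $\nu>0$ with the following property. If $C\Delta(M^{(t)})\le\nu T_t$, then w.o.p. the assignment $\pi$ drawn from Eq. (1) satisfies*

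$$(1-\zeta)G(M)\le E(M,\pi)-E^\circ\le(1+\zeta)G(M)\quad\text{for all }M.\tag{10}$$

*All constants depend only on $\zeta,\kappa_0,R,d,m,q$.*

**Proof.** Put $\delta=\zeta\mu/2$ and $\nu=\delta/(4R^2)$. Each probability in Eq. (1) is at least $e^{-2R\nu}/q_{c_i}$. So each $\pi_i$ is within $2R\nu$ of uniform in total variation, and

$$|\mathbb E_\pi E(M,\pi)-E^\circ-G(M)|\le\delta Cn\Delta(M).$$

By Eq. (9), it now suffices to show that w.o.p. $|E(M,\pi)-\mathbb E_\pi E(M,\pi)|\le\delta Cn\Delta(M)$ for all $M$. This is trivial when $\Delta(M)=0$.

Otherwise, round each number $(\xi_i^r-\xi_i^1)/\Delta(M)\in[-2R,2R]$ down to a multiple of $\delta/2$. This changes the centered sum over the patterns by at most $\delta n/2$.

Each slack is a maximum of boundedly many affine functions of $M$. The rounded array is therefore determined by the signs of the functions $\ell(M)-\ell'(M)-j\delta\Delta/2$. Here $\ell,\ell'$ are affine pieces of slacks of the same pattern, and $j$ is an integer with $|j|\le4R/\delta+1$. These are $O(n)$ affine functions of $(M,\Delta)$, so they have $O(n^{mqd+1})$ sign patterns.

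For each rounded array, Hoeffding's inequality bounds the probability of a deviation larger than $\delta n/2$ by $2e^{-\Omega(n)}$. A union bound completes the proof. □

We call a solver a *$\rho$-solver* if in every round

$$E(M^{(t)},\pi^{(t)})-P(\pi^{(t)})\le\rho\,\big(E(M^{(t-1)},\pi^{(t)})-P(\pi^{(t)})\big).$$

**Theorem 8** *Under the assumptions of this section, let $Cn\ge1$ and $0\le\rho<\theta<1$. There are $\varepsilon,K,a>0$, depending only on $\kappa_0,R,d,m,q,\rho,\theta$, such that w.o.p. $E(M^{(t)},\pi^{(t)})\ge E^\circ$ for $1\le t\le e^{an}$ under either of these conditions:*

1. *$M^{(0)}=0$, and $E(M^{(t)},\pi^{(t)})\le P(\pi^{(t)})+\varepsilon nT_t$ for all $t\ge1$;*
2. *$\|M^{(0)}\|\le1$, a $\rho$-solver is used, and $T_t\ge KC\theta^t$ for all $t\ge0$.*

**Proof.** Choose $\zeta$ with $\rho(1+\zeta)/(1-\zeta)\le\theta$, and take $\nu$ from Lemma 7. Eq. (10) implies $P(\pi)=E^\circ$. It is thus enough to show that $C\Delta(M^{(t)})\le\nu T_t$ whenever $\pi^{(1)},\dots,\pi^{(t)}$ satisfy Eq. (10). Lemma 7 then applies to the next round, and a union bound over $e^{an}$ rounds concludes for small $a$.

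Under condition 1, take $\varepsilon=(1-\zeta)\mu\nu$. We have $\Delta(M^{(0)})=0$. For $t\ge1$, Eq. (10) gives $G(M^{(t)})\le\mu\nu nT_t$, and Eq. (9) gives the required bound.

Under condition 2, apply Eq. (10) for $\pi^{(t)}$ to both $M^{(t)}$ and $M^{(t-1)}$. This gives $G(M^{(t)})\le\theta\,G(M^{(t-1)})$. Also $G(M^{(0)})\le\frac12+Cn(1+2R)\le(2+2R)Cn$. By Eq. (9), $\Delta(M^{(t)})\le(2+2R)\theta^t/\mu$, so $K=(2+2R)/(\mu\nu)$ suffices. □

## 6. Tightness of the Bounds

We use one example for both bounds. Patterns are $\mathbf x=(1,z)$, and $C=1$. Class 1 consists of the points $z=\pm1$, each of probability $1/50$, and has $q\ge2$ prototypes. Class 2 is uniform on $[-0.9,0.9]$ and has a single prototype $M_2$. Theorem 3 applies with $J=\{1\}$ and $\eta=1/50$, since only class 2 needs to be diffuse.

W.o.p. the sample is *regular*, by which we mean that each of the two points has frequency in $[0.0199,0.0201]$ and that, for both signs,

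$$\sum_{i:c_i=2}[\pm2z_i-1]_+\ge0.085\,n.\tag{11}$$

Indeed, the expectation of this sum is $(0.96\cdot0.16/1.8)\,n>0.0853\,n$. Assume regularity and $n\ge1000$. The model with $M_2=(1,0)$ and all other prototypes zero shows that $P(\pi)\le E^\circ\le0.081n$ for all $\pi$. The prototypes of $M(\pi)$ sum to zero, as do those of $M^\circ$, because a common shift affects only the norm.

Write $f_r(z)=\langle M_{1,r}-M_2,\mathbf x\rangle$. We need the following fact and its mirror image.

**(F)** *If $E(M,\pi)\le0.081n$ and $f_r(-1)=\max_sf_s(-1)$, then $f_r(-1)>-4$ and $f_r(1)\le0$.*

If $f_r(-1)\le-4$, the patterns at $-1$ cost at least $5\cdot0.0199n>0.081n$. If $f_r(-1)>-4$ and $f_r(1)>0$, then $1+f_r(z)>2z-1$ on $[-1,1]$, and class 2 costs at least $0.085n$ by Eq. (11).

### 6.1 The Dependence on the Number of Prototypes

**Theorem 9** *On a regular sample with $n\ge10^5q$, and for every schedule, exact annealing reaches a primal value below $E^\circ$ within $2e^{n/(30q)}$ rounds in expectation.*

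**Proof.** At $M^\circ$ all the $f_r$ equal one function $f$, and (F) gives $-4<f(\pm1)\le0$. The coefficient vector of $f$ thus has norm at most 4. Since the prototypes sum to zero, $\|M_2\|\le4$.

Suppose that prototype 1 receives no pattern at $-1$ and at least 513 patterns at $+1$. Replace it by $M_2+(-19,20)$, whose norm is below 32. The regularizer increases by at most 512. The new $f_1$ is at most $-1$ on class 2, so no slack increases there. The slack of each pattern assigned to it drops from at least 1 to 0. Hence $P(\pi)<E^\circ$.

Under a uniform assignment, the first requirement has probability at least $(1-1/q)^{0.0201n}\ge e^{-n/(30q)}$. The second is independent of the first. It has probability at least $1/2$ by Chebyshev's inequality, since the binomial mean is at least 1990. Until the primal value drops, every iterate is collapsed and every assignment is uniform. □

### 6.2 The Threshold on the Cooling Factor

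Let $q=2$ and $0<\rho<1$. Consider the damped solver

$$M^{(t)}=\rho M^{(t-1)}+(1-\rho)M(\pi^{(t)}),$$

started from $M_{1,1}=-M_{1,2}=(0,1/2)$ and $M_2=\mathbf0$. By convexity it is a $\rho$-solver. We use the geometric schedule of Aiolli and Sperduti, $T_t=T_0\theta^t$ with $0<\theta<1$.

**Theorem 10** *In this example, if $\theta>\rho$ and $T_0$ is a large enough constant, then w.o.p. the primal value is at least $n/100$ for $e^{\Omega(n)}$ rounds. If $\theta<\rho$, then for every fixed $T_0>0$, with probability $1-o(1)$, it falls to at most 762 within $O(\log n)$ rounds.*

**Proof.** The first claim follows from Theorems 3 and 8.

For the second, write $f_1-f_2=b+wz$ and define the convex cone

$$\mathcal K=\{M:\ |b|\le0.9w,\ \ f_2(1)\le0,\ \ f_1(-1)\le0\}.$$

It contains $M^{(0)}$, for which $w=1$. Let $\pi^\star$ assign the patterns at $+1$ to prototype 1 and those at $-1$ to prototype 2. We claim that $M(\pi)\in\mathcal K$ whenever $\pi$ agrees with $\pi^\star$ on a majority of the patterns at each point.

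First, $f_1-f_2$ vanishes somewhere in $[-0.9,0.9]$. Otherwise, say $f_1>f_2$ there. Then no pattern of class 2 has a positive multiplier for $M_{1,2}$. So $M_{1,2}$ is a nonnegative combination of patterns, and its first coordinate is nonnegative. The first coordinate of $M_{1,1}$ is larger, and the prototypes sum to zero, so $f_1(0)>0$. Thus $f_1>0$ on one side of the origin, where all slacks of class 2 exceed 1. By Eq. (11), this contradicts $P(\pi)\le0.081n$.

Second, $w\ge0$. If $w<0$, prototype 2 has the higher score at $+1$ and prototype 1 has the higher score at $-1$. By the majority condition, exchanging the two prototypes does not increase $E$. This contradicts uniqueness. The other two inequalities defining $\mathcal K$ now follow from (F), and the claim is proved.

Suppose that $M^{(t)}\in\mathcal K$ with $w\ge\rho^t$. At $z=1$ we have $\xi^2\ge1$ and $f_1-f_2\ge w/10$, so $\xi^2-\xi^1\ge\rho^t/10$. The symmetric bound holds at $z=-1$. Each pattern therefore disagrees with $\pi^\star$ with probability at most

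$$\frac1{1+e^{\gamma_t}},\qquad\gamma_t=\frac{(\rho/\theta)^t}{10T_0}\ge\gamma_0>0.$$

By Hoeffding's inequality, the majority condition holds w.o.p. Then $M^{(t+1)}\in\mathcal K$ with $w\ge\rho^{t+1}$, and the argument repeats.

After $O(\log\log n)$ rounds, $\gamma_t\ge2\ln n$. From then on, each assignment equals $\pi^\star$ with probability at least $1-1/n$. Each such round multiplies $E(M^{(t)},\pi^\star)-P(\pi^\star)$ by at most $\rho$. This gap is initially polynomial in $n$, because all iterates have norm $O(\sqrt n)$. It is thus below 1 after $O(\log n)$ further rounds.

Finally, the prototypes $(-19,\pm20)$ with $M_2=\mathbf0$ show that $P(\pi^\star)\le761$. □

### 6.3 Brief Discussion

The lower bounds do not come from computational hardness. For fixed $d,m,q$, only polynomially many assignments are induced by highest scores, with ties broken in a fixed order, and one of them is globally optimal. On the exclusive-or problem, exact annealing is therefore exponentially slower than enumeration.

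We have not proved a lower bound for the early-stopped solver in Figure 11 of Aiolli and Sperduti (2005). Its stopping rule guarantees only some decrease, so our results do not conflict with their experiments. However, the induction in Theorem 8 applies to any solver up to the first violation of condition 1. Under the width assumption, w.o.p. a run from the zero model can improve on $E^\circ$ within $e^{an}$ rounds only after leaving some static problem unsolved by more than $\varepsilon nT_t$.

Our results also do not cover infinite-dimensional kernels, deterministic tie-breaking at zero temperature, or an informed initialization at low temperature. The boundary case $\theta=\rho$ of Theorem 10 remains open.

## 7. Conclusions

With exact static optimization and a random start, annealed MProtSVM needs exponentially many rounds to improve on the best single-prototype hinge risk. This holds for every schedule and every bounded distribution with a density, once $Cn$ exceeds a constant. For two non-separable classes we found the optimal exponent $n/q$, and a sharp threshold relating the cooling factor to the progress of the solver. The early stopping rule was introduced to save time. Our results show that on large samples some such inaccuracy, or another way of breaking the symmetry among the prototypes, is necessary for the method to work.
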